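# Shallow Approximation Analysis of Stable Convolutional Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional neural network (CNN) with non-overlapping windows computes a tree of low-dimensional functions. Such trees are the standard example of targets on which depth should help. We ask whether it still helps when the accuracy is fixed and the target is stable, meaning that no layer expands the root-mean-square distance. We show that it does. Repeating one mixed max-average pooling gate gives a stable function of $n$ pixels that a CNN represents exactly with $O(\log n)$ parameters. For fixed small $\varepsilon$ and large $n$, a ReLU network with one hidden layer needs $\exp\big((\log n)^{c\log(1/\varepsilon)}\big)$ units to approximate such a function within $\varepsilon$, whatever the size of its weights. We also prove a matching upper bound for all stable pooling hierarchies.

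## 1 Introduction

The success of CNNs is often attributed to the structure of their targets. An image label is thought to arise by summarizing small patches, then groups of summaries, and so on. A deep CNN can copy this structure, while a fully connected network with one hidden layer cannot.

Bao, Li, Shen, Tai, Wu and Xiang [1] add a second requirement. A label should barely change when every pixel changes a little, so an oracle on $n$ pixels should have Lipschitz constant of order $n^{-1/2}$. They therefore take each constituent function of $r$ variables to have Lipschitz constant of order $r^{-1/2}$. For such targets, their Corollary 1 compares a CNN of size polylogarithmic in $n$ with a shallow network whose size is *assumed* to be polynomial in $n$. Both sizes are upper bounds. This leaves a basic question: how large must a shallow network be to approximate a stable hierarchy?

Stability could plausibly remove the difficulty. A stable layer cannot amplify its input, so any amplitude lost in a nonlinear step is lost for good. For example, the gate $|s-t|/2$ computes the parity of two bits but halves the amplitude. At accuracy $\varepsilon$, it yields parities of only about $1/\varepsilon$ bits, however large $n$ is.

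The first goal of this paper is to show that stable hierarchies are nevertheless hard. For $n^{-c}\le\varepsilon\le c$, we give an explicit one that requires

$$\exp\left[\left(\frac{\log n}{\log(1/\varepsilon)}\right)^{c\log(1/\varepsilon)}\right] \tag{1}$$

hidden ReLU units. At a small fixed accuracy, this exceeds every polynomial in $n$. The second goal is to show that (1) is the correct law. With a larger constant in the exponent, it is an upper bound for every stable hierarchy built from pooling gates, a class that contains our example.

We now review related work. Tree-structured targets were studied in [11, 13], where the shallow rate used for comparison is that of the surrounding smoothness class. The tensor analysis in [3] concerns arithmetic circuits and imposes no stability. The separations in [7, 4] use targets whose Lipschitz constant, relative to the domain, grows with the dimension. When this constant and the accuracy are fixed, polynomial width suffices for radial functions [14] and for certain networks of fixed depth [18]. An exponential separation for Lipschitz targets at fixed accuracy was obtained in [15] under a bound on the weights. The recent paper [5] removes weight restrictions for targets under product distributions. These results do not impose a tree of stable gates, and our upper bound shows that exponential width is never needed at fixed accuracy in the pooling class. To our knowledge, (1) is the first superpolynomial lower bound at fixed accuracy for stable hierarchies.

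Several of our tools have earlier sources. Distinct laws whose characteristic functions agree on an interval are classical [8], and moment matching was used to hide an $\ell_1$ norm in [10]. Distributions with equal small marginals are studied in [2], and their conversion into exponentially small correlations follows the idea of [16]. Cancellation between nearby ReLU units is analyzed along translated lines in [5]; we prove the version we need from scratch. The upper bound uses the Picard iteration for backward stochastic equations [12], with a multilevel allocation of effort in the spirit of [6].

Section 2 proves the lower bound and Section 3 the upper bound. Section 4 concludes, and Appendix A contains the estimate that handles unrestricted weights.

## 2 Lower Bound Analysis of Stable Hierarchies

In this section, we reduce the lower bound to the existence of two input distributions that the target separates and single neurons do not. We then construct them.

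### 2.1 Notations and definitions

Let $n=2^L$ with $L\ge1$, let $\Omega=[-1,1]^n$, and let $\sigma(t)=\max(t,0)$. For $x\in\mathbb R^m$, we write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt m$, and $\bar x$ for the mean of the entries. For a random variable, $\|W\|_2=(\mathbb EW^2)^{1/2}$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** *A gate is a function $g:\mathbb R^2\to\mathbb R$.*

1. *The gate is stable if $|g(x)-g(x')|\le\|x-x'\|$ for all $x,x'$.*
2. *It is a pooling gate if it is nondecreasing in both variables, $g(0)=0$, and $g(x+t\mathbf 1)=g(x)+\kappa t$ for a constant $\kappa$ and all $x,t$.*
3. *A hierarchy is a function $F=\mathbf G_L\circ\cdots\circ\mathbf G_1:\mathbb R^n\to\mathbb R$, where $\mathbf G_l$ applies a gate $g_l$ to consecutive disjoint pairs. It is stable, or pooling, if all its gates are.*

A stable hierarchy satisfies $|F(x)-F(x')|\le\|x-x'\|$. Suitably normalized average, max and log-sum-exp pooling are all stable pooling gates. Our example uses the mixed pooling of [9].

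**Definition 2.** *For an integer $\ell\ge2$, put $\tau=\ell^{-1/2}$, $\kappa=\sqrt{1-\tau^2}$ and*

$$g(s,t)=\kappa\,\frac{s+t}2+\tau\,\frac{|s-t|}2=(\kappa-\tau)\frac{s+t}2+\tau\max(s,t).$$

*We write $F_{\ell,j}$, or simply $F_j$, for the hierarchy of depth $j$ with this gate at every node. $F_0$ is the identity.*

This is a pooling gate because $\tau\le\kappa$, and it is stable by the Cauchy–Schwarz inequality. It is a linear combination of $\sigma(\pm(s+t))$ and $\sigma(\pm(s-t))$. Hence $F_{\ell,L}$ is exactly a ReLU CNN with four channels, filter size 2, stride 2 and $O(\log n)$ parameters.

### 2.2 Problem formulation

A shallow network with $N$ units is a function

$$f(x)=\sum_{j=1}^Nc_j\,\sigma(w_j\cdot x+b_j) \tag{2}$$

with arbitrary real parameters. For a probability measure $\mu$ on $\Omega$, let $N(\varepsilon;F,\mu)$ be the least $N\ge1$ for which some such $f$ satisfies $\|F-f\|_{L^2(\mu)}\le\varepsilon$. Define $N_\infty(\varepsilon;F)$ in the same way with the uniform norm on $\Omega$. Our bounds are expressed through

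$$\Lambda=\frac{\log n}{\log(1/\varepsilon)}.$$

This is the setting of [1, Corollary 1] with $r=2$ and Lipschitz constant at most $r^{-1/2}$. Allowing a larger constant would let the target expand distances by a power of $n$. The domain in [1] is $[0,1]^n$. This changes the accuracy only by a factor of two, since $F_L((\mathbf 1+x)/2)=(F_L(x)+\kappa^L)/2$.

### 2.3 Overview of the analysis

**Condition 1.** *There are mean-zero random vectors $X_+,X_-$ in $[-\frac12,\frac12]^n$ with the following properties.*

1. *Separation: $\mathbb EF(X_+)-\mathbb EF(X_-)\ge\gamma$.*
2. *Indistinguishability: $|\mathbb Ee^{i\omega\cdot X_+}-\mathbb Ee^{i\omega\cdot X_-}|\le\delta$ for all $\omega\in\mathbb R^n$.*

The second property limits what one unit can detect. A network could still try to magnify this small signal with huge coefficients that nearly cancel. The next lemma rules that out. Let $X$ be the equal mixture of $X_+$ and $X_-$, and let $S$ be independent and uniform on $[0,1]$.

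**Lemma 1.** *Let $X_\pm$ be as in Condition 1, and fix $w_1,\dots,w_N$. There are random vectors $H,H'$ of Euclidean norm at most $1/(2n)$, independent of $X_\pm,X,S$, such that every network (2) with these $w_j$ satisfies*

$$|\mathbb Ef(X_++H)-\mathbb Ef(X_-+H)|\le(2nN)^C\sqrt\delta\;\|f(SX+H')\|_2 .$$

The proof is given in Appendix A.

**Theorem 1.** *Let $F$ be a stable hierarchy with $F(0)=0$, and let $n^{-1/2}\le\varepsilon\le1$. If Condition 1 holds with $\gamma\ge10\varepsilon$, then there is a probability measure $\mu$ on $\Omega$ such that*

$$\big(2n\,N(\varepsilon;F,\mu)\big)^C\ge1/\delta .$$

*Proof.* Let $U$ be independent and uniform on the Euclidean ball of radius $1/2$. Let $\mu$ be the equal mixture of the laws of $X+U$ and $SX+U$. Suppose that $f$ has $N$ units and $\|F-f\|_{L^2(\mu)}\le\varepsilon$. Since $|F|\le1$ on $\Omega$, we have $\|f\|_{L^2(\mu)}\le2$.

Put $U'=(1-1/n)U$, and take $H,H'$ from Lemma 1, independent of $U$. If $|h|\le1/(2n)$, the density of $U'+h$ is at most $(1-1/n)^{-n}\le4$ times that of $U$. Thus the laws of $X_\pm+U'+H$ are at most $16\mu$, and the law of $SX+U'+H'$ is at most $8\mu$. Applying Lemma 1 to $f(\cdot+U')$ and averaging over $U'$ gives

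$$|\mathbb Ef(X_++U'+H)-\mathbb Ef(X_-+U'+H)|\le6(2nN)^C\sqrt\delta .$$

Replacing $f$ by $F$ changes each expectation by at most $4\varepsilon$. Removing $U'+H$ then changes each by at most $1/(2\sqrt n)$. Therefore

$$10\varepsilon\le8\varepsilon+n^{-1/2}+6(2nN)^C\sqrt\delta,$$

and the claim follows from $\varepsilon\ge n^{-1/2}$. □

It remains to verify Condition 1. We spread one bit over many pixels so that about $\ell$ pooling layers recover it with a constant loss of amplitude, while fewer than $\sqrt\ell$ pixels reveal nothing about it. The loss does not depend on $\ell$. Nesting the construction $k$ times multiplies both the losses and the thresholds.

### 2.4 Construction of the two distributions

**Lemma 2.** *There are even probability densities $p_+,p_-$ with finite fourth moments, whose characteristic functions agree on $[-1,1]$, such that*

$$\Delta:=\frac12\int|t|\,(p_+(t)-p_-(t))\,dt>0 .$$

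*Proof.* Let $p$ be the density proportional to $(\sin(t/6)/t)^6$. It has a finite fourth moment. Its characteristic function $\hat p$ is a multiple of a sixfold convolution of an indicator, so it is nonnegative and vanishes outside $(-1,1)$. Put $p_\pm(t)=p(t)(1\mp\cos2t)$. Then

$$\hat p_\pm(\omega)=\hat p(\omega)\mp\tfrac12\big(\hat p(\omega-2)+\hat p(\omega+2)\big),$$

which equals $\hat p(\omega)$ on $[-1,1]$. The identity $|t|=\frac1\pi\int(1-\cos\omega t)\,\omega^{-2}d\omega$ gives $\Delta=\frac1\pi\int\hat p(\omega-2)\,\omega^{-2}d\omega>0$. □

Let $M^4$ be the larger of the two fourth moments, so that $\Delta\le M$. Set

$$R=8M/\Delta,\qquad a=\min\{1,\Delta/(8M^2)\}.$$

Fix an integer $J$, and then an integer $\ell_0\ge2$, such that

$$(1+R)\big(2^{-J/2}+2J\ell_0^{-1/2}\big)\le a\Delta/16. \tag{3}$$

These are all absolute constants. For $\ell\ge\ell_0$, put $q=\sqrt\ell/a$ and $d=\ell+J$.

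**Definition 3.** *A splitting of a bit $b\in\{\pm1\}$ is the following random string $\beta$ of length $2^d$. Draw $\xi_1,\dots,\xi_\ell$ independently from $p_b$. Given $\xi$, draw independent signs $\beta_{u,i}$ with means*

$$s_u=\tfrac12\sin(u\cdot\xi/q),\qquad u\in\{\pm1\}^\ell,\quad1\le i\le2^J,$$

*and list them in lexicographic order. Let $B_b^0=b$, and obtain $B_b^{j+1}$ by independently splitting every entry of $B_b^j$.*

Equivalently, $B_b^{j+1}$ is obtained by splitting $b$ once and replacing each resulting bit $b'$ by an independent copy of $B_{b'}^j$. Since $p_b$ is even, a splitting has the same law as its negative. In particular, $B_b^j$ has mean zero for $j\ge1$.

#### 2.4.1 Indistinguishability

**Lemma 3.** *For $k\ge2$, the characteristic functions of $B_+^k$ and $B_-^k$ differ everywhere by at most $2\cdot2^{-q^{k-1}}$.*

*Proof.* For a string $\beta$ and an index set $I$, write $\beta_I=\prod_{i\in I}\beta_i$. We first show that

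$$\mathbb E(B_+^j)_I=\mathbb E(B_-^j)_I\qquad\text{whenever }|I|<q^j. \tag{4}$$

For $j=1$, the expectation is that of a product of $|I|$ sines. It is a linear combination, with coefficients independent of $b$, of terms $\prod_l\hat p_b(m_l/q)$ with $|m_l|\le|I|<q$. Lemma 2 gives (4).

Now let $|I|<q^{j+1}$ and condition on the first splitting. The expectation factors over the blocks descending from its bits. By induction, a factor is independent of its bit unless its block contains at least $q^j$ elements of $I$. Fewer than $q$ blocks do so. The conditional expectation is therefore a polynomial of degree less than $q$ in the first splitting, and the case $j=1$ applies.

Fix a frequency and condition on $\beta=B_b^{k-1}$. The characteristic function of the block descending from $\beta_i$ is real, by symmetry. It therefore equals $A_i+\beta_iA_i'$ with real coefficients satisfying $|A_i|+|A_i'|=\max_\pm|A_i\pm A_i'|\le1$. The characteristic function of $B_b^k$ is then

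$$\mathbb E\prod_i(A_i+\beta_iA_i')=\sum_I\Big(\prod_{i\in I}A_i'\prod_{i\notin I}A_i\Big)\,\mathbb E\beta_I .$$

The coefficients in parentheses do not depend on $b$, and their absolute values sum to at most one. By (4), terms with $|I|<q^{k-1}$ agree for the two values of $b$. For the remaining terms, $|\mathbb E\beta_I|\le2^{-|I|}$. Indeed, given the vectors $\xi$ that generate it, $\beta$ has independent entries with means in $[-\frac12,\frac12]$. □

#### 2.4.2 Separation

**Lemma 4.** *The mixed pooling hierarchy satisfies:*

1. *$F_j(\lambda x+t\mathbf 1)=\lambda F_j(x)+\kappa^jt$ for $\lambda\ge0$ and $t\in\mathbb R$.*
2. *$|F_j(x)-\bar x|\le2j\tau\|x\|$.*
3. *$F_j\big((u\cdot z)_{u\in\{\pm1\}^j}\big)=\tau\kappa^{j-1}\sum_{l=1}^j|z_l|$.*

*Proof.* Part 1 holds layer by layer. For part 2, the inequality $1-\kappa\le\tau$ gives $|g(s,t)-\frac{s+t}2|\le\tau(|s|+|t|)$. Thus a layer with input $y$ changes the mean by at most $2\tau\|y\|$, and it does not increase $\|y\|$. For part 3, the first layer outputs $\kappa\sum_{l<j}u_lz_l+\tau|z_j|$, and we conclude by part 1 and induction. □

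**Lemma 5.** *For all $j\ge0$,*

$$\mathbb EF_{jd}(B_+^j)-\mathbb EF_{jd}(B_-^j)\ge2(a\Delta/8)^j .$$

*Proof.* We show by induction that there are numbers $m_j$ and $\gamma_j\ge(a\Delta/8)^j$ such that, for both values of $b$,

$$F_{jd}(B_b^j)=m_j+\gamma_j(b+\eta),\qquad\mathbb E\eta=0,\quad\|\eta\|_2\le R. \tag{5}$$

This is trivial for $j=0$. Assume it for $j$, and let $\beta$ be the first splitting of $b$. By Lemma 4(1),

$$F_{(j+1)d}(B_b^{j+1})=\kappa^dm_j+\gamma_jW_b,\qquad W_b=F_d(\beta+\eta).$$

Given $\xi$ and $\beta$, the entries of the vector $\eta$ are independent and centered, with second moments at most $R^2$.

Write $W_b=F_\ell(v)$, where $v_u=F_J(y_u)$ and $y_u=(\beta_{u,i}+\eta_{u,i})_i$. We have

$$\|v_u-\bar y_u\|_2\le2J\tau(1+R),\qquad\|\bar y_u-s_u\|_2\le2^{-J/2}(1+R),\qquad\Big\|s_u-\frac{u\cdot\xi}{2q}\Big\|_2\le\frac{a^2M^2}2 .$$

The first bound is Lemma 4(2). The second holds because, given $\xi$, the entries of $y_u$ are uncorrelated with mean $s_u$. The third follows from $|\sin t-t|\le t^2/2$ and $\mathbb E(u\cdot\xi)^4\le3\ell^2M^4$.

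By (3) and the choice of $a$, these bounds sum to at most $a\Delta/8$. Stability of $F_\ell$ and Lemma 4(3) now give

$$\Big\|W_b-\frac{a\kappa^{\ell-1}}{2\ell}\sum_{l=1}^\ell|\xi_l|\Big\|_2\le\frac{a\Delta}8 .$$

Since $\kappa^{\ell-1}=(1-1/\ell)^{(\ell-1)/2}\in[\frac12,1]$, it follows that

$$\tfrac12(\mathbb EW_+-\mathbb EW_-)\ge a\Delta/8,\qquad\|W_b\|_2\le aM.$$

Hence (5) holds for $j+1$ with $\gamma_{j+1}=\gamma_j(\mathbb EW_+-\mathbb EW_-)/2$, because the new noise has norm at most $aM/(a\Delta/8)=R$. □

### 2.5 The advantage of depth

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $n^{-c}\le\varepsilon\le c$, then there are an integer $\ell\ge2$ and a probability measure $\mu$ on $\Omega$ such that*

$$N(\varepsilon;F_{\ell,L},\mu)\ge\exp\big(\Lambda^{c\log(1/\varepsilon)}\big).$$

*Proof.* Put $c_0=a\Delta/16<1$, and let $k$ be the largest integer with $c_0^k\ge10\varepsilon$. Set $d=\lfloor L/k\rfloor$ and $\ell=d-J$. For small $c$, the number $k$ is comparable to $\log(1/\varepsilon)$, and both $k$ and $\Lambda$ exceed any prescribed constant. We may thus assume that $\varepsilon\ge n^{-1/2}$ and

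$$\ell\ge\max\{\ell_0,\ L/(2k),\ \sqrt\Lambda\}.$$

Write $L=kd+r$ with $0\le r<k$. Let $X_b$ be $B_b^k/2$ with each entry repeated $2^r$ times. Then $F_L(X_b)=\kappa^rF_{kd}(B_b^k)/2$. As $\kappa\ge1/2$, Lemmas 3 and 5 give Condition 1 with

$$\gamma=c_0^k,\qquad\delta=2\cdot2^{-q^{k-1}}.$$

Theorem 1 and $q\ge\sqrt\ell$ yield a measure $\mu$ for which $N=N(\varepsilon;F_{\ell,L},\mu)$ satisfies

$$C\log(2nN)\ge\ell^{(k-1)/2}-1 .$$

Finally, $\log(2n)\le3k\ell$. Once $k$ exceeds an absolute constant, we obtain $\log N\ge\ell^{k/4}\ge\Lambda^{k/8}$. □

**Remark 1.** *For every $A$, there is a fixed $\varepsilon>0$ at which the bound exceeds $\exp((\log n)^A)$ for all large $n$. These targets therefore lie in none of the polynomial classes of [1, Definition 6], although each gate is a network with four units.*

**Remark 2.** *Some choice of $\mu$ is necessary. Under the uniform measure, the Poincaré inequality shows that every stable hierarchy is within $O(n^{-1/2})$ of a constant in $L^2$.*

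**Remark 3.** *Consider a network with any 1-Lipschitz activation, $N$ units and $W=\sum_j|c_j||w_j|$. Piecewise linear interpolation approximates it on $\Omega$ within $\varepsilon/2$ using $CN(1+\sqrt nW/\varepsilon)$ ReLU units. If the original network has error at most $\varepsilon/2$, this number obeys the bound of Theorem 2.*

## 3 Scaling Analysis of Pooling Hierarchies

In this section, we show that no stable pooling hierarchy is substantially harder than the mixed one. We use Jackson's theorem [17] in the following form. For every $d\ge1$, there is a linear operator of norm one from $C[-1,1]$ to the polynomials of degree at most $d$ that approximates each 1-Lipschitz function within $C_1/d$, where $C_1$ is absolute. The analogous statement holds for periodic functions and trigonometric polynomials.

Applying these operators one variable at a time gives a multivariate version. A function on $\prod_i[-b_i,b_i]$ that is 1-Lipschitz in each variable has a polynomial approximant, of degree at most $d_i$ in variable $i$, with error at most

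$$C_1\sum_ib_i/d_i. \tag{6}$$

**Lemma 6.** *Let $F$ be a stable pooling hierarchy and $0<\varepsilon\le1/3$. There is a polynomial $P$ with $|F-P|\le\varepsilon$ on $\Omega$ and*

$$\deg P\le(C+C\Lambda)^{C\log(1/\varepsilon)} .$$

*Proof.* Write $g_l(s,t)=\kappa_l\frac{s+t}2+h_l(\frac{s-t}2)$, where $h_l(z)=g_l(z,-z)$. Stability says that

$$|\kappa_ly+h_l(z)-h_l(z')|\le\big(y^2+(z-z')^2\big)^{1/2}\quad\text{for all }y,z,z'.$$

Together with monotonicity, this gives $0\le\kappa_l\le1$. Optimizing over $y$ shows that $h_l$ is $\sqrt{1-\kappa_l^2}$-Lipschitz. Monotonicity also gives $|F|\le\prod_l\kappa_l$ on $\Omega$. We may therefore assume that $\prod_l\kappa_l>\varepsilon$, since otherwise $P=0$ works. Set

$$\theta=\frac{\log(1/\varepsilon)}L,\qquad K=\lceil6C_1/\theta\rceil,\qquad R_0=2,\qquad R_l=(1+\theta)\kappa_l^{-15}R_{l-1}.$$

Then $R_L\le2\varepsilon^{-16}$.

Let $y_v(x)$ be the value at a node $v$ of level $l$. We construct polynomials $y_v^0=0,y_v^1,y_v^2,\dots$ with $\deg y_v^j\le(8K)^j$, whose errors $e_v^j=y_v^j-y_v$ satisfy

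$$\Big(2(e_v^0)^2+\sum_{j=1}^m16^j(e_v^j)^2\Big)^{1/2}\le2^mR_l\quad\text{on }\Omega,\text{ for all }m\ge0. \tag{7}$$

In particular, $|e_v^j|\le2^{-j}R_l$. At a leaf, take $y_v^j=y_v$ for $j\ge1$.

Now let $v$ have level $l\ge1$, and abbreviate $\kappa=\kappa_l$ and $h=h_l$. Let $\bar y^j$ and $z^j$ be the half-sum and half-difference of the $j$-th polynomials of its children. Let $\bar e^j$ and $\tilde e^j$ be the half-sum and half-difference of their errors. By induction, $|z^i-z^{i-1}|\le3\cdot2^{-i}R_{l-1}$.

For $j\ge1$, view $h(z^{j-1})$ as a function of the increments $z^i-z^{i-1}$, $1\le i<j$. Applying (6) with $d_i=K4^{j-i}$ gives a polynomial $P_j$ in these increments such that

$$|P_j-h(z^{j-1})|\le\eta_j:=\theta\,2^{-j-1}R_{l-1}.$$

For $j=1$, this means $P_1=h(0)=0$. Define $y_v^j=\kappa\bar y^j+P_j$. The degree bound is preserved, because $\sum_{i<j}K4^{j-i}(8K)^i\le(8K)^j$.

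Since $\kappa^2+16(1-\kappa^2)\le\kappa^{-30}$, the Cauchy–Schwarz inequality gives

$$|e_v^j|\le\kappa|\bar e^j|+\sqrt{1-\kappa^2}\,|\tilde e^{j-1}|+\eta_j\le\kappa^{-15}\Big((\bar e^j)^2+\tfrac1{16}(\tilde e^{j-1})^2\Big)^{1/2}+\eta_j$$

for $j\ge1$. In the same way, $|e_v^0|\le\kappa^{-15}\big((\bar e^0)^2+\frac1{16}(\tilde e^0)^2\big)^{1/2}$.

Insert these bounds into the left side of (7), and separate the terms $\eta_j$ by Minkowski's inequality. Each of $(\bar e^j)^2$ and $(\tilde e^j)^2$ then receives at most the weight that (7) assigns to index $j$. Their sum is the average of the children's squared errors. Hence the left side of (7) is at most

$$\kappa^{-15}2^mR_{l-1}+\Big(\sum_{j=1}^m16^j\eta_j^2\Big)^{1/2}\le(\kappa^{-15}+\theta)2^mR_{l-1}\le2^mR_l .$$

This proves (7). At the root, take $P=y_v^m$ with $m=\lceil\log_2(2\varepsilon^{-17})\rceil$. □

**Theorem 3.** *If $n^{-1/2}\le\varepsilon\le1/3$, every stable pooling hierarchy satisfies*

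$$N_\infty(\varepsilon;F)\le\exp\big(\Lambda^{C\log(1/\varepsilon)}\big).$$

*Proof.* Take $P$ from Lemma 6 with accuracy $\varepsilon/3$, and let $D\ge1$ be the bound on its degree. Applying Jackson's theorem to a triangle wave gives a trigonometric polynomial $\vartheta:\mathbb R\to[-1,1]$, of period 4 and degree at most $C/\varepsilon$, with $|\vartheta(t)-t|\le\varepsilon/3$ on $[-1,1]$.

The function $G(x)=P(\vartheta(x_1),\dots,\vartheta(x_n))$ satisfies $|G-F|\le2\varepsilon/3$ on $\Omega$, by stability. It also satisfies $|G|\le2$ on $\mathbb R^n$, so its Fourier coefficients have modulus at most 2. Its frequencies are $\frac\pi2\omega$ with $\omega\in\mathbb Z^n$ and $\sum_i|\omega_i|\le D':=\lceil CD/\varepsilon\rceil$. There are at most $T=(2n+1)^{D'}$ of them.

The real part of each Fourier term is a $\pi$-Lipschitz function of $\omega\cdot x\in[-D',D']$. Linear interpolation approximates it within $\varepsilon/(3T)$ using $CD'T/\varepsilon$ ReLU units. Summing over the terms gives

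$$\log N_\infty(\varepsilon;F)\le CD\,\varepsilon^{-1}\log(2n).$$

Since $\Lambda\ge2$ and $\log n=\Lambda\log(1/\varepsilon)$, this is at most $\Lambda^{C\log(1/\varepsilon)}$. □

Theorems 2 and 3 together determine the worst case.

**Corollary 1.** *Let $N^*(\varepsilon,n)$ be the supremum of $N(\varepsilon;F,\mu)$ over all stable pooling hierarchies $F$ and probability measures $\mu$ on $\Omega$. For $n^{-c}\le\varepsilon\le c$,*

$$\log\log N^*(\varepsilon,n)=\Theta\left(\log\frac1\varepsilon\cdot\log\frac{\log n}{\log(1/\varepsilon)}\right),$$

*with absolute implied constants. The same holds for uniform approximation.*

## 4 Conclusion

We showed that the advantage of convolutional hierarchies over one-hidden-layer networks survives exact layerwise stability and fixed accuracy. A CNN with $O(\log n)$ parameters can require $\exp\big((\log n)^{c\log(1/\varepsilon)}\big)$ shallow ReLU units. Among stable pooling hierarchies, this is the worst case up to the constant in the exponent.

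The lower bound applies to the class of all stable hierarchies, while the upper bound uses the pooling structure. We have not determined whether general stable gates can force an exponent that grows faster than $\log(1/\varepsilon)$. For smooth activations, our lower bound still involves the size of the weights.

## Appendix A Proof of Lemma 1

We write $A\lesssim B$ for $A\le(2nN)^CB$. Let $\psi$ be the difference of the laws of $X_+$ and $X_-$. It annihilates affine functions, so units with $w_j=0$ can be treated as part of an affine term.

**Coordinates.** A uniformly random unit vector $v$ satisfies $\mathbb P(|w\cdot v|\le s|w|)\le s\sqrt n$ for $w\ne0$. Hence we can fix $v$ with $|w_j\cdot v|\ge|w_j|/K$ for all $j$, where $K=2N\sqrt n$. Use orthonormal coordinates $x=(y,t)$ with $t=x\cdot v$. By homogeneity and the identity $\sigma(-s)=\sigma(s)-s$, we may write

$$f(y,t)=\text{affine}+\sum_jc_j\,\sigma(t-\lambda_j(y)).$$

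Here the $\lambda_j$ are at most $N$ distinct affine functions with $|\nabla\lambda_j|\le K$. Identify an affine function $\lambda$ with the vector $(\lambda(0),\nabla\lambda)\in\mathbb R^n$. All points below have $|y|\le\sqrt n$, so $|\lambda(y)|\le n|\lambda|$.

Set

$$\rho=\frac1{20n},\qquad\alpha=\frac\rho{2K\sqrt n},\qquad\theta=\frac\alpha{8n(N+2)^2},\qquad\alpha'=\frac\theta{2\sqrt n}.$$

Let $H=(0,\zeta)$, where $\zeta$ has the triangular density $\varphi(s)=\rho^{-1}(1-|s|/\rho)_+$. Let $H'=(Y+Y',\zeta')$, where $Y,Y',\zeta'$ are independent and uniform on $[-\alpha,\alpha]^{n-1}$, $[-\alpha',\alpha']^{n-1}$ and $[-6\rho,6\rho]$. Then $|Y+Y'|\le\rho/K$ and $|H|,|H'|\le1/(2n)$. These laws do not depend on the biases or the output weights.

Put $\mathcal N=\|f(SX+H')\|_2$. The quantity to be bounded is $\sum_jc_j\Phi(\lambda_j)$, where

$$\Phi(\lambda)=\int(\sigma*\varphi)(t-\lambda(y))\,d\psi,\qquad D^2\Phi(\lambda)[\eta,\eta]=\int\varphi(t-\lambda(y))\,\eta(y)^2\,d\psi .$$

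**Estimates for $\Phi$.** For real $\omega$, the function

$$z\mapsto\int e^{i\omega(t-\lambda(y))+iz\eta(y)}\,d\psi$$

is entire of exponential type at most $n|\eta|$, and it is bounded by $\delta$ on the real line. Bernstein's inequality [17] states that differentiation multiplies the supremum of such a function on the real line by at most its type. Its second derivative is thus bounded by $n^2|\eta|^2\delta$. Since $\varphi$ is the Fourier transform of a positive measure of mass $1/\rho$, we obtain $|D^2\Phi|\lesssim\delta$ everywhere.

Let $p_i$ be the probability that the segment $[0,X]$ meets the slab $\{|t-\lambda_i(y)|\le2\rho\}$. We claim that

$$|\Phi(\lambda)|+|D\Phi(\lambda)|+|D^2\Phi(\lambda)|\lesssim\min(\delta,p_i)\qquad\text{if }|\lambda-\lambda_i|\le\rho/n. \tag{8}$$

Suppose first that $\lambda(0)\ge0$, and let $s\ge0$. If $|t-\lambda(y)-s|\le\rho$ at a point $x$ of the support of $X$, then $t-\lambda(y)$ is at least $-\rho$ at $x$ and at most $0$ at the origin. The segment $[0,x]$ therefore meets the slab. This gives $|D^2\Phi(\lambda+s)|\lesssim\min(\delta,p_i)$. For $s=(K+2)\sqrt n+1$, the function $\Phi$ vanishes near $\lambda+s$, so integrating in $s$ proves (8). If $\lambda(0)<0$, shift in the opposite direction. Then $\Phi$ eventually vanishes because $\psi$ annihilates affine functions.

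Choose smooth bumps $\omega_i$ with values in $[0,1]$, supported in $\{|\lambda-\lambda_i|<\rho/n\}$, with $\omega_i(\lambda_i)=1$ and $\|\omega_i\|_{C^2}\lesssim1$. Put $\Phi_i=\Phi\,\omega_i\prod_{i'<i}(1-\omega_{i'})$. Then $\sum_i\Phi_i(\lambda_j)=\Phi(\lambda_j)$ for every $j$, and (8) gives

$$\sup|D^2\Phi_i|\lesssim\sqrt{\delta p_i}. \tag{9}$$

It suffices to prove $|\sum_jc_j\Phi_i(\lambda_j)|\lesssim\sqrt\delta\,\mathcal N$ for each $i$. We fix $i$ with $p_i>0$, since otherwise $\Phi_i=0$.

**A tube in which the hyperplanes are ordered.** Let $Z$ be uniform on an axis-parallel cube of half-side $r\le1$ contained in $\{|y|\le\sqrt n\}$. For a nonzero affine function $A$ and $0<s<1/2$,

$$\mathbb P(|A(Z)|\le s|A|)\le\frac{4ns}r,\qquad\text{and hence}\qquad\mathbb E|A(Z)|\ge\frac{r|A|}{16n}. \tag{10}$$

Indeed, if $|\nabla A|\ge|A|/(4\sqrt n)$, some partial derivative has modulus at least $|A|/(4n)$, and we condition on the other coordinates. Otherwise, $|A(y)|\ge|A|/2$ throughout the cube.

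Along a segment $[0,X]$, the function $t-\lambda_i(y)$ varies by at most $(K+1)\sqrt n$. Thus $SX$ lies in the wider slab $\{|t-\lambda_i(y)|\le3\rho\}$ with probability at least $p_i\rho/((K+1)\sqrt n)$. Some point $x_0=(y_0,t_0)\in[-\frac12,\frac12]^n$ of this slab therefore satisfies

$$\mathbb E|f(x_0+H')|\lesssim\mathcal N/\sqrt{p_i}.$$

Add the functions $\lambda_i\pm2\rho$ to the list with coefficient zero, unless they are already present. By (10), with probability at least $3/4$, every difference $A$ of two listed functions satisfies $|A(y_0+Y)|\ge\theta|A|$. By Markov's inequality, we can fix a value $y_1=y_0+Y$ with this property for which

$$\mathbb E|f(y_1+Y',t_0+\zeta')|\lesssim\mathcal N/\sqrt{p_i}. \tag{11}$$

On the cube $Q=y_1+[-\alpha',\alpha']^{n-1}$, every such difference satisfies $|A(y)|\ge\theta|A|/2$. The listed functions are therefore totally ordered on $Q$.

Denote those from $\lambda_i-2\rho$ to $\lambda_i+2\rho$ by $\nu_0<\dots<\nu_m$, and their coefficients by $c_0',\dots,c_m'$. They include every $\lambda_j$ at which $\Phi_i\ne0$. Their graphs over $Q$ lie in $\{|t-t_0|\le6\rho\}$. Both $\Phi_i$ and $D\Phi_i$ vanish at $\nu_0$ and $\nu_m$.

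**Summation by parts.** Over $Q$, between the graphs of $\nu_j$ and $\nu_{j+1}$, we have

$$f(y,t)=C_j\,(t-\nu_j(y))+A_j(y),$$

where $C_j$ is a number and $A_j$ is affine. These satisfy

$$C_{j+1}=C_j+c_{j+1}',\qquad A_{j+1}=A_j+C_j(\nu_{j+1}-\nu_j),$$

and we use the same relations to define $C_m$ and $A_m$. Put $T_j=C_j\Phi_i(\nu_j)-D\Phi_i(\nu_j)A_j$. Then $T_0=T_m=0$ and

$$\begin{aligned}T_{j+1}-T_j={}&c_{j+1}'\Phi_i(\nu_{j+1})-\big(D\Phi_i(\nu_{j+1})-D\Phi_i(\nu_j)\big)A_j\\&+C_j\big[\Phi_i(\nu_{j+1})-\Phi_i(\nu_j)-D\Phi_i(\nu_{j+1})(\nu_{j+1}-\nu_j)\big].\end{aligned}$$

Let $d_j=|\nu_{j+1}-\nu_j|$, so that $|C_j|d_j=|A_{j+1}-A_j|$. Summing over $j$, and using Taylor's theorem with (9), gives

$$\Big|\sum_jc_j\Phi_i(\lambda_j)\Big|\lesssim\sqrt{\delta p_i}\,\sum_{j<m}d_j\big(|A_j|+|A_{j+1}|\big). \tag{12}$$

The mean modulus of an affine function on an interval is at least one quarter of the sum of its moduli at the endpoints. Hence, for $y\in Q$,

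$$\int_{\nu_j(y)}^{\nu_{j+1}(y)}|f(y,t)|\,dt\ge\frac{\theta d_j}8\big(|A_j(y)|+|A_{j+1}(y)|\big).$$

Average over $Q$, apply (10), and sum over $j$. By (11), the sum on the right of (12) is $\lesssim\mathcal N/\sqrt{p_i}$. The left side of (12) is therefore $\lesssim\sqrt\delta\,\mathcal N$, as required. □
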